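\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{defn}{Definition}
\newtheorem{hyp}{Hypothesis}
\newcommand{\eps}{\epsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Count}{\mathsf{Count}}
\newcommand{\Secret}{\mathsf{Secret}}
\newcommand{\Or}{\mathsf{OR}}
\newcommand{\bmax}{b_{\max}}

\begin{document}

\title{\bfseries Limits of Quantum Reinforcement Learning\\ with the Simulator's Source Code}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantum algorithms for reinforcement learning run a simulator of the environment in superposition, which is possible when its source code is available. Yet the standard lower bounds treat the simulator as a black box and ask for an answer at each of the $S$ states. We study algorithms that may read the code and need only answer at one state. We show that any polynomial quantum speedup in $S$ for this problem, even with two actions and constant relative error, would count the satisfying assignments of $\mathsf{NC}$ circuits in time $2^{(1-\Omega(1))n}$. This would refute the counting version of the quantum strong exponential time hypothesis. Under the bounded-width form of that hypothesis, inverse-polynomial accuracy $\eps$ requires time $(S/\eps)^{1-o(1)}$, so the algorithm of Wang, Sundaram, Kothari, Kapoor, and Roetteler is jointly optimal in $S$ and $\eps$ even among algorithms that read the code. We also prove an unconditional counterpart in all four parameters. With $A\ge2$ actions and effective horizon $\Gamma$ above a fixed power of $\log S$, a single entry of $v^*$, $q^*$, or $\pi^*$ requires $\widetilde\Omega(S\sqrt A\,\Gamma^{1.5}/\eps)$ quantum queries, which is their bound for the entire value function. For $A\ge S^{\Omega(1)}$ and small enough constant $\eps/\Gamma$ or less, no logarithmic factor is lost.
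\end{abstract}

\section{Introduction}

In many applications of reinforcement learning the environment is a program. The resulting Markov decision process (MDP) has a short description and an enormous number of states, and that number dominates the cost of solving it.

Wang, Sundaram, Kothari, Kapoor, and Roetteler~\cite{WSKKR} observed that such a program can be compiled into a quantum circuit. They used this to obtain quadratic quantum speedups in the accuracy, the horizon, and the number of actions. They obtained none in the number of states, and their lower bound is linear in that number. However, the lower bound leaves two ways out. First, it treats the simulator as a black box, although the reason we have quantum access is that we can look inside it. Second, it gets its factor of $S$ by asking for $\Omega(S)$ independent answers, although an agent only needs to know what to do in its current state. The second open problem of~\cite{WSKKR} asks whether the lower bound can be circumvented, and suggests asking for only a few entries of the solution.

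In this paper, we show that neither way out leads to a polynomial speedup in the number of states. For algorithms that read the source code, our results are reductions from exact counting. For black-box algorithms they are unconditional.

\subsection{Problem Setup}

We use the notation of~\cite{WSKKR}. An MDP has $S$ states, $A$ actions, known rewards $r[s,a]\in[0,1]$, transition probabilities $p(s'|s,a)$, and a discount factor $\gamma$. The effective horizon is $\Gamma:=(1-\gamma)^{-1}$, and we always assume $\Gamma\ge10$. The optimal value function $v^*$ and the optimal Q-function $q^*$ take values in $[0,\Gamma]$.

Given a state $s_0$ and an accuracy $\eps$, a \emph{single-state task} is any one of the following, to be solved with probability at least $2/3$:
\begin{enumerate}
\item estimate $v^*[s_0]$ to within $\eps$;
\item estimate $q^*[s_0,a]$ to within $\eps$, for one given action $a$;
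\item find an action $a$ with $q^*[s_0,a]\ge v^*[s_0]-\eps$.
\end{enumerate}
The action of an $\eps$-optimal policy at $s_0$ solves the third task. Each of our lower bounds for these tasks holds for all three, and hence also for computing the whole of $v^*$, $q^*$, or $\pi^*$.

A \emph{simulator} is a function $\mathcal C(s,a,\xi)$ whose output has distribution $p(\cdot|s,a)$ when the seed $\xi$ is a uniform bit string. In the \emph{source code model}, states are strings of $\log S$ bits, the algorithm receives a Boolean circuit of size $T$ for $\mathcal C$, and we measure its running time. In the \emph{query model}, the algorithm may evaluate $\mathcal C$ on superpositions of inputs $(s,a,\xi)$, and we count evaluations. This access implements the quantum generative model of~\cite[Appendix A]{WSKKR} and its inverse, so our query bounds apply to that model.

Lower bounds in the source code model need a complexity assumption. The following one belongs to the framework of quantum strong exponential time hypotheses~\cite{BPS,CCKPS}.

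\begin{hyp}[\#QSETH]\label{hyp:one}
There is no $\delta>0$ for which a bounded-error quantum algorithm counts the satisfying assignments of polynomial-size CNF formulas on $n$ variables in time $2^{(1-\delta)n}\poly(n)$.
\end{hyp}

For the joint dependence on $S$ and $\eps$ we use a stronger, bounded-width form. It is the classical counting strong exponential time hypothesis, asserted for quantum algorithms. Here algorithms may use quantum random access memory (QRAM), as they do in~\cite{WSKKR}.

\begin{hyp}\label{hyp:two}
For every $\delta>0$ there is a $k$ such that no bounded-error quantum algorithm counts the satisfying assignments of $k$-CNF formulas in time $O(2^{(1-\delta)n})$.
\end{hyp}

\subsection{Main Results}

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{llll}
\toprule
Model & Parameters & Lower bound at one state & Upper bound at all states\\
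\midrule
Source code & $A=2$, $\eps=\Gamma/4$ & $S^{1-o(1)}$ \ [Theorem~\ref{thm:states}] & $S^{1+o(1)}$ (classical)\\
Source code & $A=2$, $\eps=S^{-\theta}$ & $(S/\eps)^{1-o(1)}$ \ [Theorem~\ref{thm:joint}] & $(S/\eps)^{1+o(1)}$ \cite{WSKKR}\\
Query & $A\ge2$, $\Gamma\ge\log^CS$ & $\frac{S\sqrt A\,\Gamma^{1.5}}{\eps}$ \ [Theorem~\ref{thm:query}] & $\frac{SA\Gamma^{1.5}}{\eps}$ \cite{WSKKR}, \ $\frac{S\sqrt A\,\Gamma^{2.5}}{\eps}$ \cite{Dor}\\
\bottomrule
\end{tabular}
\caption{The first two rows are times for $\Gamma,T\le S^{o(1)}$ and any fixed $\theta>0$. Their lower bounds assume Hypotheses~\ref{hyp:one} and~\ref{hyp:two} respectively. The last row omits logarithmic factors. Its lower bound is unconditional and holds for all $\eps\le\Gamma/4$. Its upper bounds are for $v^*$ and $\pi^*$, and assume $\eps=O(1/\sqrt\Gamma)$ and $\eps\le\sqrt\Gamma$ respectively.}
\label{tab:results}
\end{table}

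Table~\ref{tab:results} lists our results. Theorem~\ref{thm:states} turns an algorithm with running time $S^{1-\delta}\poly(\Gamma,T)$ into one that counts the satisfying assignments of any $n$-input circuit of depth $n^{o(1)}$ in time $2^{(1-\delta+o(1))n}$. Nothing is lost in the exponent. For example, a quadratic speedup in $S$ would give $2^{n/2+o(n)}$-time quantum algorithms for \#SAT and, by Ryser's formula, for the permanent of an $n\times n$ zero-one matrix.

Theorem~\ref{thm:joint} shows that the costs of $S$ and of $1/\eps$ multiply. It rules out running times such as $S+\sqrt S/\eps$, which Theorem~\ref{thm:states} allows. Neither theorem addresses the optimal dependence on $A$ or $\Gamma$ in the source code model.

In the query model we treat all four parameters. Theorem~\ref{thm:query} shows that the lower bound of~\cite{WSKKR} for the whole value function already holds for one entry. It loses a polylogarithmic factor in general, and only a constant factor when $A\ge S^{\Omega(1)}$ and $\eps/\Gamma$ is below a suitable constant. For $\Gamma\ge\log^CS$, this determines the single-state complexity up to logarithmic factors when $\Gamma$ is polylogarithmic, and also when $A$ is constant and $\eps=O(1/\sqrt\Gamma)$. Finally, Theorem~\ref{thm:perfect} gives two-action instances on which $cS$ queries yield no advantage at all, even if each query returns an exact row of the transition matrix. Consequently, preparing a quantum state proportional to $v^*$ also takes $\Omega(S)$ queries. Our constants are large, and we have not optimized them.

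\subsection{Technical Overview}

The obvious way to make one value depend on many states is to let the agent choose among them. This computes a maximum, which a quantum computer finds quadratically faster. We would rather compute something like a parity. But the Bellman equations only take maxima and averages, and an average over many states hardly notices a change in one of them.

\paragraph{The agent as a prover.} We let the MDP act as the verifier of an interactive proof. A state records a claim, the agent's actions spell out a justification, and a random transition selects a consequence of that justification as the next claim. The optimal value reveals whether the first claim was true. This correspondence is classical. The difficulty is that a verifier with $w$ bits of memory has $2^w$ states. To rule out even a quadratic speedup, a sum of $2^n$ terms must be verified with fewer than $2n$ bits of memory. To rule out every polynomial speedup, we need $n+o(n)$ bits. All of this memory, including partly received messages, is visible to the prover.

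\paragraph{Counting with $n+o(n)$ bits.} We group the variables into blocks of about $\frac12\log n$ bits. The blocks are short enough that a univariate polynomial for one block fits in $o(n)$ bits. They are long enough that a challenge needs only a $1+o(1)$ factor more bits than its block. We keep a single evaluation point and overwrite one coordinate at a time as we descend through the circuit. A false claim is then caught with probability only $2^{-o(n)}$. This suffices, because a discounted MDP can repeat the protocol without storing a counter.

\paragraph{Multiplying by $1/\eps$.} We move some variables from the state into the simulator's seed, so that each final claim concerns the exact bias of a coin with $K$ seeds. A quadratic scoring rule rewards a truthful report of this bias, but its margin is only about $1/K^2$. We improve the margin to about $1/(WK)$ by first estimating every count to within $W$, which a quantum computer does $W$ times faster than counting exactly. The estimates enter only the reward table, so the simulator remains a small circuit.

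\paragraph{Query lower bounds.} Here we want to lose only a constant factor in the number of states. We hide one bit among $\Theta(S)$ shares by repeated secret sharing along expander graphs, so that a constant fraction of the shares reveals nothing. The agent proves the value of the bit by walking down the graphs. A level with branching factor $b$ lets a false claim escape with probability $O(1/b)$ and needs $b^{O(b)}$ states per node. We take $b$ proportional to the height above the shares. The levels then shrink fast enough to pay for their memory, and the escape probabilities form a harmonic series. A false claim therefore survives to the bottom with probability $1/\poly(\log S)$. Finally, we hide each share behind the hard instance of~\cite{WSKKR}.

\subsection{Related Work}

The algorithms of~\cite{WSKKR} were extended to finite horizons in~\cite{ADL,Luo} and improved by Doriguello~\cite{Dor}. These works compute a whole policy, and their lower bounds are black-box. At a single state, Ronagh~\cite{Ron} proved an $\Omega(\sqrt{SA})$ query bound for deterministic dynamic programming and raised the possibility of a quadratic speedup in $S$. Combining that search argument with the instance of~\cite{WSKKR} leads to $\sqrt{SA}\,\Gamma^{1.5}/\eps$, a factor $\sqrt S$ below our bound. Our instances rely on random transitions. Polynomial quantum speedups are known for some structured dynamic programs~\cite{ABIKPV}. Classically, sparse sampling~\cite{KMN} solves single-state tasks at a cost independent of $S$ but exponential in $\Gamma$, so a lower bound like ours needs some condition on $\Gamma$ or $\eps$. Belomestny~\cite{Bel} studies the classical single-state problem on continuous state spaces.

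The link between MDPs and public-coin proofs goes back to~\cite{Pap,Con}, and succinct MDPs were classified up to polynomial reductions in~\cite{MGLA}. Such reductions do not distinguish $S$ from $\sqrt S$. Our circuit protocol is a memory-efficient arrangement of sum-check~\cite{LFKN} and Shen's degree reduction~\cite{Shen}, applied layer by layer as in the small-space verifiers of Goldwasser, Kalai, and Rothblum~\cite{GKR}. Interactive proofs were used for classical fine-grained hardness in~\cite{CGLRR}. The quadratic scoring rule is Brier's~\cite{Brier}, and Azar and Micali~\cite{AM} used it to elicit exact counts.

Our sharing scheme combines packed polynomial secret sharing~\cite{Sha,FY} with regrouping along expanders, in the spirit of~\cite{Bra,AEL}. The connection between secret sharing and polynomial degree is developed in~\cite{BIVW}. The use of approximate counting and composition to obtain the factor $\sqrt A\,\Gamma^{1.5}/\eps$ is from~\cite{WSKKR}.

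\section{Preliminaries}

\subsection{Notation}

Logarithms are base two. A \emph{sink} is an absorbing state with reward zero. We increase the number of states by adding sinks, and the number of actions by duplicating an action. In the source code model, strings that encode no state are sinks. The \emph{individual degree} of a polynomial is its largest degree in any one variable.

\subsection{MDP Preliminaries}

All our instances are built from games of the following kind.

\begin{defn}[Claim game]
A claim game with $\rho$ rounds has finite sets of \emph{positions} $U_0,\dots,U_\rho$, with $|U_0|=1$, and finite alphabets $\Sigma_0,\dots,\Sigma_\rho$. Round $i$ starts from a \emph{claim} $(u,\sigma)\in U_{i-1}\times\Sigma_{i-1}$. The agent picks a \emph{message} from a nonempty set of \emph{admissible} $M_i$-bit strings determined by the claim. A \emph{challenge} is then drawn uniformly from a set whose size is a power of two. This produces a claim in $U_i\times\Sigma_i$. Its position depends only on $u$ and the challenge, and its symbol may also depend on the message.

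Given maps $y_i:U_i\to\Sigma_i$, a claim $(u,\sigma)\in U_i\times\Sigma_i$ is \emph{true} if $\sigma=y_i(u)$. Round $i$ has \emph{rate} $g_i>0$ if
\begin{enumerate}
\item from a true claim, some admissible message gives a true claim for every challenge; and
\item from a false claim, every admissible message gives a false claim with probability at least $g_i$.
\end{enumerate}
The \emph{gap} is $g:=g_1\cdots g_\rho$. The \emph{answer} is the value $\beta\in\Sigma_0$ of $y_0$.
\end{defn}

We \emph{unroll} a game into part of an MDP as follows. A state consists of a round number, a claim, and a proper prefix of a message. Each of two actions appends one bit. When the last bit is appended, an inadmissible string is replaced by a fixed admissible one, the challenge is drawn, and the MDP moves to the new claim. A final claim is reached after exactly $H:=\sum_iM_i$ steps, and the number of states is at most
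\begin{equation}\label{eq:size}
\sum_{i=1}^{\rho}|U_{i-1}||\Sigma_{i-1}|\,2^{M_i}+|U_\rho||\Sigma_\rho|.
\end{equation}
If $A\ge2^{M_i}$ for all $i$, we can instead send each message as one action. Then $H=\rho$ and the states are just the claims. In either case, we make a separate copy for each $\beta'\in\Sigma_0$. The \emph{root} $s_{\beta'}$ of that copy is the initial claim with symbol $\beta'$.

Induction on the rounds gives three properties. From $s_\beta$, some policy reaches a true final claim with certainty. From any other root, every policy reaches a false final claim with probability at least $g$. The distribution of the final position is the same for all roots and policies. We use two ways to complete the MDP.

\begin{lem}[One pass]\label{lem:pass}
Give reward zero to the states before the final claims. Suppose there are a function $V$ and a number $\Delta>0$ such that every final claim $(u,\sigma)$ has optimal value $V(u)$ if it is true, and at most $V(u)-\Delta$ if it is false. Then $v^*[s_\beta]-v^*[s_{\beta'}]\ge\gamma^Hg\Delta$ for all $\beta'\ne\beta$.
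\end{lem}
\begin{proof}
With the expectation taken over the final position, $v^*[s_\beta]=\gamma^H\,\mathbb E[V(u)]$, whereas $v^*[s_{\beta'}]\le\gamma^H(\mathbb E[V(u)]-g\Delta)$.
\end{proof}

\begin{lem}[Repetition]\label{lem:loop}
Give reward one to all states of the game. Let every action at a final claim lead only to the root of its copy or to a sink. Suppose that at a true final claim some action returns to the root with certainty, and that at a false one every action enters the sink with probability at least $\kappa$. If $\Gamma\ge4(H+1)/(g\kappa)$, then $v^*[s_\beta]=\Gamma$ and $v^*[s_{\beta'}]\le\Gamma/4$ for all $\beta'\ne\beta$.
\end{lem}
\begin{proof}
From $s_\beta$ the agent can avoid the sink forever. From $s_{\beta'}$, each pass takes $H+1$ steps and ends in the sink with conditional probability at least $g\kappa$. So even the undiscounted expected reward is at most $(H+1)/(g\kappa)$.
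\end{proof}

\begin{lem}[Comparison]\label{lem:compare}
Suppose $v^*[s_\beta]-v^*[s_{\beta'}]\ge\Delta$ for all $\beta'\ne\beta$, and $\eps\le0.4\Delta$. Then an algorithm for any one single-state task finds $\beta$ with bounded error in $\poly(|\Sigma_0|)$ calls, each on the MDP with one known state added.
\end{lem}
\begin{proof}
To compare two roots, add a state $s_0$ with reward zero whose first action leads to one root and whose other actions lead to the other. Suppose one of the two is $s_\beta$. Their values differ by at least $\Delta$, and the corresponding Q-values at $s_0$ differ by at least $\gamma\Delta>2\eps$. So two value estimates, two Q-value estimates, or one choice of action identifies $s_\beta$. Compare every pair of roots, reducing the error by repetition. Only $s_\beta$ wins all its comparisons.
\end{proof}

\subsection{Quantum Preliminaries}

We write $Q(f)$ for the bounded-error quantum query complexity of a possibly partial Boolean function $f$. For $0\le k<K/2$, the function $\Count_{K,k}$ is defined on $K$-bit strings of weight $k$ or $k+1$, and equals $1$ on those of weight $k$.

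\begin{fact}[\cite{BHMT}]\label{fact:ae}
Given a Boolean circuit, a quantum algorithm estimates the fraction of inputs it accepts to within $\eta\in(0,1)$, with failure probability $\zeta$, using $O(\eta^{-1}\log(1/\zeta))$ evaluations of the circuit and polynomial overhead per evaluation.
\end{fact}

\begin{fact}[\cite{BBCMW}]\label{fact:poly}
After $t$ quantum queries to a bit string, every entry of the algorithm's density matrix is a polynomial of degree at most $2t$ in the bits.
\end{fact}

\begin{fact}\label{fact:compose}
We have $Q(\Or_A)=\Omega(\sqrt A)$ and $Q(\Count_{K,k})=\Omega(\sqrt{(k+1)K})$~\cite{Amb}. For possibly partial Boolean functions $f$ and $f'$, the composition of $f$ with independent copies of $f'$ satisfies $Q(f\circ f')=\Omega(Q(f)Q(f'))$~\cite{HLS,Rei,Kim}.
\end{fact}

\section{Time Lower Bounds with Source Code}

In this section we prove the following two theorems.

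\begin{thm}[No speedup in $S$]\label{thm:states}
Let $\delta\in(0,1)$. Suppose a quantum algorithm solves a single-state task with $A=2$ and $\eps=\Gamma/4$ in time $S^{1-\delta}\poly(\Gamma,T)$, given circuits of size $T$ for the simulator and the rewards. Then a bounded-error quantum algorithm counts the satisfying assignments of fan-in-two circuits with $n$ inputs and depth $n^{o(1)}$ in time $2^{(1-\delta+o(1))n}$. In particular, Hypothesis~\ref{hyp:one} is false.
\end{thm}

\begin{thm}[Joint optimality in $S$ and $\eps$]\label{thm:joint}
Let $\theta>0$ and $\delta\in(0,1)$. Suppose a quantum algorithm solves a single-state task with $A=2$ and $\eps=S^{-\theta}$ in time $(S/\eps)^{1-\delta}\poly(\Gamma,T)$, given a circuit of size $T$ for the simulator and a table of $O(\log(S/\eps))$-bit rewards in QRAM. Then Hypothesis~\ref{hyp:two} is false.
\end{thm}

\subsection{Verifying a Sum in Little Memory}

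Throughout this section $n$ is large, $\ell:=\lceil\frac12\log n\rceil$, and $h:=2^\ell<2\sqrt n$. For a power of two $\lambda$ and a prime $p>\lambda h$, define subsets of $\F_p$ by
\[
I:=\{0,\dots,h-1\},\qquad R:=\{0,\dots,\lambda h-1\}.
\]
We identify $I^m$ with $\{0,1\}^{m\ell}$. A function $f$ on $I^m$ has a unique extension $\tilde f\in\F_p[X_1,\dots,X_m]$ of individual degree less than $h$. If $f$ is a literal, then $\tilde f$ involves only one variable and can be evaluated in time $\poly(h,\log p)$.

\begin{lem}[Sum-check~\cite{LFKN}]\label{lem:sum}
Let $G\in\F_p[X_1,\dots,X_m]$ have individual degree at most $d<|R|$. There is an $m$-round claim game over $\F_p$ whose answer is $\sum_{x\in I^m}G(x)$ and whose true final claims are $(z,G(z))$ for $z\in R^m$. Each round has rate $1-d/|R|$ and messages of $(d+1)\lceil\log p\rceil$ bits. The rules do not depend on $G$.
\end{lem}
\begin{proof}
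Let $U_i:=R^i$ and $y_i(z):=\sum_{x\in I^{m-i}}G(z,x)$. From a claim $(z,\sigma)$, a message is a univariate polynomial $F$ of degree at most $d$. It is admissible if $\sum_{a\in I}F(a)=\sigma$, and the constant $\sigma/h$ serves as the default. A challenge $z'\in R$ produces the claim $((z,z'),F(z'))$.

In round $i$, consider $F^*(X):=\sum_{x\in I^{m-i}}G(z,X,x)$. The new claim is true exactly when $F(z')=F^*(z')$, and $F^*$ is admissible exactly when the old claim is true. Any $F\neq F^*$ agrees with $F^*$ on at most $d$ points.
\end{proof}

Arithmetizing a circuit directly would make $d$, and therefore $R$, too large. We keep the degree below $2h$ by reducing it at every gate.

\begin{prop}\label{prop:circuit}
Let $\phi$ be a complete binary tree of NAND gates of depth $D=n^{o(1)}$, whose leaves are constants or literals on $m\ell$ variables, where $m:=\lceil n/\ell\rceil$. Let $\lambda$ be the least power of two that is at least $4(D+1)$, and let $\lambda h<p\le\poly(n)$. There is a claim game whose answer is the number of satisfying assignments of $\phi$ modulo $p$, with the following properties.
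\begin{enumerate}
\item Its gap is at least $2^{-m-D}=2^{-o(n)}$.
\item When it is unrolled with two actions, $H\le\poly(n)$ and each state has $n+o(n)$ bits.
\item Its transitions, and the truth of its final claims, are computed by circuits constructible in time $\poly(n,2^D)$.
\end{enumerate}
\end{prop}
\begin{proof}
Let $f_\nu:I^m\to\{0,1\}$ be the function computed at node $\nu$. Let $\chi_a$, for $a\in I$, be the Lagrange basis of polynomials of degree less than $h$ on $I$. For a gate $\nu$ with children $\nu0$ and $\nu1$, define
\begin{align}
P_{\nu,m}&:=1-\tilde f_{\nu0}\tilde f_{\nu1},\\
P_{\nu,i-1}(X)&:=\sum_{a\in I}\chi_a(X_i)\,P_{\nu,i}(X_1,\dots,X_{i-1},a,X_{i+1},\dots,X_m)\qquad(i=m,\dots,1).\label{eq:reduce}
\end{align}
Step~\eqref{eq:reduce} preserves values on $I^m$, makes the degree in $X_i$ less than $h$, and does not increase the degree in any other variable. Hence every $P_{\nu,i}$ has individual degree at most $2h$, and $P_{\nu,0}=\tilde f_\nu$ by uniqueness of the extension.

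Begin with Lemma~\ref{lem:sum}, taking $d=2h$ and $G=\tilde f_\nu$ for the output gate $\nu$. This leaves a claim that $\tilde f_\nu(z)=\sigma$, with $z\in R^m$. We pass from such a claim to one about a child of $\nu$ in $m+1$ rounds.

For $i=1,\dots,m$, round $i$ starts from a claim that $P_{\nu,i-1}(z)=\sigma$. A message is a polynomial $F$ of degree at most $2h$. It is admissible if $\sum_{a\in I}\chi_a(z_i)F(a)=\sigma$, and the constant $\sigma$ serves as the default. The challenge is an element $z'\in R$. We \emph{overwrite} $z_i$ by $z'$, and the new claim is that $P_{\nu,i}$ takes the value $F(z')$ at the new point. By~\eqref{eq:reduce}, the restriction of $P_{\nu,i}$ to the $i$th coordinate line through $z$ is admissible exactly when the old claim is true. As in Lemma~\ref{lem:sum}, the round has rate $1-2h/|R|=1-2/\lambda$.

The last round starts from a claim that $P_{\nu,m}(z)=\sigma$. An admissible message is a pair $(\sigma_0,\sigma_1)$ with $1-\sigma_0\sigma_1=\sigma$, and the default is $(1-\sigma,1)$. A challenge bit $j$ produces the claim that $\tilde f_{\nu j}(z)=\sigma_j$. The pair of true values is admissible exactly when the old claim is true, so this round has rate $1/2$.

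After $D$ such stages we reach a leaf, where the claim can be checked directly. All other rules involve only arithmetic on polynomials of degree $O(h)$, which proves the third property. Since $(1-2/\lambda)^{D+1}\ge1/2$, the gap is
\[
(1-2/\lambda)^{m(D+1)}\,2^{-D}\ge2^{-m-D}.
\]
There are $O(m(D+1))$ rounds, each with a message of $O(\sqrt n\log n)$ bits, so $H\le\poly(n)$. A state stores at most one point of $R^m$, which takes
\[
m\ell+m\log\lambda=n+O\!\left(\frac{n\log(D+2)}{\log n}\right)=n+o(n)
\]
bits. It also stores a node, a round number, a symbol, a message prefix, and the label of its copy. These take $O(D+\sqrt n\log n)=o(n)$ bits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:states}]
Expand the circuit into a NAND formula of depth $D=n^{o(1)}$. Make the tree complete by repeatedly replacing a shallow leaf by the NAND of two copies of its negation. Add fewer than $\ell$ unused variables, which multiplies the count by a known power of two. The count is now at most $2^{2n}$. By the Chinese remainder theorem, it suffices to find it modulo each of the first $2n+1$ primes above $\lambda h$. These primes are at most $\poly(n)$.

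For each prime, unroll the game of Proposition~\ref{prop:circuit} and complete it as in Lemma~\ref{lem:loop}, with $\kappa=1$. That is, the simulator checks the final claim, returns to the root if it is true, and enters the sink otherwise. Let $\Gamma$ be the least power of two that is at least $\max\{10,\,4(H+1)2^{m+D}\}$. Then
\[
S=2^{n+o(n)},\qquad \Gamma=2^{o(n)},\qquad T=2^{o(n)}.
\]
The root of the correct residue exceeds every other root in value by at least $\Delta=3\Gamma/4$, and $\Gamma/4\le0.4\Delta$. By Lemma~\ref{lem:compare}, all residues are found with bounded error in $\poly(n)$ calls. Each call takes time $2^{(1-\delta)n+o(n)}$.

A polynomial-size CNF formula has a fan-in-two circuit of depth $O(\log n)$, so this refutes Hypothesis~\ref{hyp:one}.
\end{proof}

\subsection{Joint Dependence on the States and the Accuracy}

We use the counting form of the sparsification lemma of~\cite{IPZ}.

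\begin{fact}[{\cite[Appendix A]{DHMTW}}]\label{fact:sparse}
For every $k$ and $\eta>0$ there is a constant $c$ with the following property. Given a $k$-CNF formula on $n$ variables, one can compute in time $2^{\eta n}\poly(n)$ at most $2^{\eta n}$ CNF formulas whose sets of satisfying assignments partition that of the input, and in each of which every variable occurs at most $c$ times.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:joint}]
Decreasing $\delta$ only weakens the assumption, so let $\delta<\theta$. Put
\[
\alpha:=\frac1{1+\theta},\qquad \omega:=\frac\delta2\min\{\alpha,1-\alpha\},\qquad m:=\lfloor\alpha n/\ell\rfloor,\qquad W:=2^{\lceil\omega n\rceil}.
\]
We first count the satisfying assignments of a CNF formula $\phi$ in which each variable occurs at most $c$ times, for an arbitrary constant $c$. Split its variables into $x\in I^m$ and $w\in\{0,1\}^{n-m\ell}$.

\emph{The game.} Let $\lambda$ be the least power of two that is at least $2c\ell$. As before, it suffices to work modulo $O(n)$ primes $p$ with $\lambda h<p\le\poly(n)$. In $\phi$, replace each literal of $x$ by its extension, each AND by a product, and each OR of terms $t_i$ by $1-\prod_i(1-t_i)$. This gives $P(X,w)$, which can be evaluated in polynomial time and has individual degree at most $d:=c\ell h$ in $X$. Apply Lemma~\ref{lem:sum} to $G(X):=\sum_wP(X,w)$. The answer is the count modulo $p$. Since $|R|\ge2d$, the gap is at least $2^{-m}$. Messages have $o(n)$ bits, and $|R|^m=2^{\alpha n+o(n)}$ because $m\log\lambda=O(n\log\log n/\log n)$.

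\emph{Coarse estimates.} Let $\bar p:=2^{\lceil\log p\rceil}$ and $K:=2^{n-m\ell}\bar p$. Then $W\le K$. Regard $P(z,w)$ as an integer in $[0,p)$, and for $z\in R^m$ put
\[
c_z:=\bigl|\{(w,i):\ i\in\{0,\dots,\bar p-1\},\ i<P(z,w)\}\bigr|.
\]
Then $c_z\equiv G(z)\pmod p$. Moreover, given $z$, a polynomial-size circuit samples a bit $Z$ with mean $c_z/K$. Using Fact~\ref{fact:ae}, compute integers $\hat c_z\in[0,K]$ such that, with high probability, the errors $e_z:=c_z-\hat c_z$ satisfy $|e_z|<W$ for all $z$. This takes time
\begin{equation}\label{eq:coarse}
|R|^m\,(K/W)\,\poly(n)=2^{(1-\omega)n+o(n)}.
\end{equation}
We assume from now on that these estimates are correct.

\emph{Scoring a final claim.} From a final claim $(z,\sigma)$, the agent uses $\log(2W)$ steps with reward zero to name an integer $j\in[-W,W)$. At the resulting state $(z,\sigma,j)$, both actions behave as follows. The simulator samples $Z$ and, with probability $\frac12+\frac{jZ}{4W}$, moves to a state that pays reward one and then enters the sink. Otherwise it enters the sink at once. The immediate reward is
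\[
\gamma\left(\frac12-\frac{2j\hat c_z+j^2+\iota}{8WK}\right),\qquad
\iota:=\begin{cases}0&\text{if }\hat c_z+j\equiv\sigma\pmod p,\\1&\text{otherwise.}\end{cases}
\]
The numerator lies in $[-2WK,4WK]$, so the reward lies in $[0,1]$. The simulator does not use $\hat c_z$ and has size $T\le\poly(n)$. Adding the discounted continuation value $\gamma(\frac12+\frac{jc_z}{4WK})$ to the reward gives
\[
v^*[z,\sigma,j]=\gamma\left(1+\frac{e_z^2-(j-e_z)^2-\iota}{8WK}\right).
\]
If the claim is true, the choice $j=e_z$ makes $(j-e_z)^2+\iota=0$. If it is false, then $(j-e_z)^2+\iota\ge1$ for every $j$. So Lemma~\ref{lem:pass} applies with
\[
V(z)=\gamma^{\log(2W)+1}\left(1+\frac{e_z^2}{8WK}\right),\qquad \Delta=\frac{\gamma^{\log(2W)+1}}{8WK}.
\]
Let $\Gamma\le\poly(n)$ be a power of two that is at least $2(H+\log(2W)+1)$. Then the rewards have $O(n)$ bits, and $\gamma^{H+\log(2W)+1}\ge1/2$. The correct root therefore leads all others by at least
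\begin{equation}\label{eq:margin}
\frac{2^{-m}}{16WK}=2^{-(1-\alpha+\omega)n-o(n)}.
\end{equation}

\emph{Running time.} A state has $(\alpha+\omega)n+o(n)$ bits. Since $\omega<\delta\alpha$, we can pad to $S=2^{\lceil(1+\delta)\alpha n\rceil}$. Then $\eps=S^{-\theta}\le2^{-(1+\delta)(1-\alpha)n}$. Since $\omega<\delta(1-\alpha)$, this is exponentially smaller than~\eqref{eq:margin}. Lemma~\ref{lem:compare} thus finds the residue in $\poly(n)$ calls, each taking time
\[
S^{(1+\theta)(1-\delta)}\poly(n)=2^{(1-\delta^2)n}\poly(n).
\]
Writing the reward table takes time $S\,\poly(n)$, and $(1+\delta)\alpha<1$ because $\delta<\theta$. Together with~\eqref{eq:coarse}, the total time is $2^{(1-\delta')n+o(n)}$, where
\[
\delta':=\min\{\omega,\ \delta^2,\ 1-(1+\delta)\alpha\}>0.
\]
Only the $o(n)$ term depends on $c$.

Finally, apply Fact~\ref{fact:sparse} with $\eta=\delta'/2$, count each resulting formula with its error reduced by $O(n)$ repetitions, and add the counts. For every $k$, this counts the satisfying assignments of a $k$-CNF formula in time $O(2^{(1-\delta'/3)n})$.
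\end{proof}

\section{Query Lower Bounds}

We now turn to unconditional bounds.

\begin{thm}[One entry costs as much as the vector bound]\label{thm:query}
There is an absolute constant $C$ such that the following lower bounds on quantum queries hold for each single-state task, all sufficiently large $S$, all $A\ge2$, and all $\Gamma\ge10$.
\begin{enumerate}
\item If $\Gamma\ge\log^CS$ and $\eps\le\Gamma/4$, the bound is
\[
\Omega\!\left(S\sqrt A\,\max\left\{1,\ \frac{\Gamma^{1.5}}{\eps\log^CS}\right\}\right).
\]
\item For each fixed $\tau\in(0,1]$ there is a $c_\tau>0$ such that, if $S\ge1/c_\tau$, $A\ge S^\tau$, $\Gamma\ge\log S$, and $\eps\le c_\tau\Gamma$, the bound is $c_\tau S\sqrt A\,\Gamma^{1.5}/\eps$.
\item For any $\Gamma$, let $\mu:=(\log S)^{-C}S^{-C/\sqrt\Gamma}$. If $\eps\le\mu\Gamma$, the bound is $\Omega(\mu S\sqrt A\,\Gamma^{1.5}/\eps)$.
\end{enumerate}
\end{thm}

We first construct a sharing scheme and its claim game, then count the states, and finally attach the instance of~\cite{WSKKR}.

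\subsection{A Secret That an Agent Can Prove}

\begin{lem}\label{lem:graph}
Let $b\ge8$ and $n\ge1$ be integers. There is a bipartite multigraph with $n$ parents of degree $16b^2$ and $bn$ children of degree $16b$ with the following property. For every set $B$ containing at most an $(eb)^{-2}$ fraction of the children, at most $|B|/(4b)$ parents have more than $16b$ edges into $B$.
\end{lem}
\begin{proof}
Match the $16b^2n$ half-edges on the two sides uniformly at random. Suppose the property fails for a set $B$ of size $s\ge1$. Then some $k:=\lfloor s/(4b)\rfloor+1$ parents send at least $16bk$ edges into $B$. Put $x:=s/(bn)\le(eb)^{-2}$. For fixed $B$ and fixed parents, this has probability at most
\[
\binom{16b^2k}{16bk}x^{16bk}\le(ebx)^{16bk}\le x^{8bk}.
\]
Since $s<4bk$, there are at most $(e/x)^{4bk}$ choices of $B$ and at most $(en/k)^k\le(4e/x)^k$ choices of parents. Also $x\le(8e)^{-2}<e^{-6}$, so $e\le x^{-1/6}$ and $4e\le x^{-1/2}$. The failure probability for size $s$ is therefore at most
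\[
x^{(8b-14b/3-3/2)k}\le x^{3bk}\le e^{-18bk}.
\]
Each $k$ arises from at most $4b$ sizes $s$, and $\sum_{k\ge1}4b\,e^{-18bk}<1$.
\end{proof}

\paragraph{The network.} A \emph{schedule} is a sequence with $b_1=8$ and $b_{j+1}\in\{b_j,2b_j\}$, so that $b_j\le2^{j+2}$. Given a schedule and an integer $N\ge8$, let $L$ be the largest integer with $b_1\cdots b_L\le N$. Put $n_L:=\lfloor N/(b_1\cdots b_L)\rfloor$ and $n_{j-1}:=b_jn_j$. Then
\[
L\le\tfrac13\log N,\qquad n_L<b_{L+1}\le2^{L+3},\qquad N/2\le n_0\le N.
\]
Level $j$ of the network has $n_j$ nodes. Join level $j$, as parents, to level $j-1$ by the graph of Lemma~\ref{lem:graph} with $b=b_j$. Put $t_j:=16b_j$. Let $\F^{(j)}$ be the field with $16b_j^2$ elements, written as bit strings, and label the outgoing edges of each node of level $j$ bijectively by $\F^{(j)}$.

\paragraph{Sharing a bit $\beta$.} We work from level $L$ down to level $1$. The \emph{payload} of each node of level $L$ is $\beta$. The payload of a node of level $j<L$ is the list of symbols on its $t_{j+1}$ incoming edges. Each node $\nu$ of level $j$ draws a polynomial $f_\nu$ over $\F^{(j)}$ of degree less than $4t_j$. The lowest $t_j$ coefficients are fresh and uniformly random. The other $3t_j$ coefficients contain the bits of the payload, padded with zeros. The payload fits, since $\log|\F^{(j)}|\ge10$ gives
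\[
t_{j+1}\log|\F^{(j+1)}|\le2t_j\bigl(\log|\F^{(j)}|+2\bigr)\le3t_j\log|\F^{(j)}|.
\]
The outgoing edge of $\nu$ with label $z$ carries the symbol $f_\nu(z)$. The symbols on the $128n_0$ edges into level $0$ are the \emph{shares}. They lie in an alphabet of size $1024$.

\begin{lem}[Privacy]\label{lem:private}
The joint distribution of any set of at most $n_0/500$ shares is the same for $\beta=0$ and $\beta=1$.
\end{lem}
\begin{proof}
Let $B_0$ be the set of nodes of level $0$ that receive these shares. Let $B_j$ be the set of nodes of level $j$ with more than $t_j$ edges into $B_{j-1}$. We claim that $|B_j|/n_j\le4^{-j}/500$. This holds for $j=0$. If it holds for $j-1$, then $|B_{j-1}|/n_{j-1}\le(eb_j)^{-2}$, because $b_j\le8\cdot2^{j-1}$ and $(8e)^2<500$. Lemma~\ref{lem:graph} gives $|B_j|\le|B_{j-1}|/(4b_j)$, which proves the claim. In particular, $|B_L|\le2^{L+3}4^{-L}/500<1$, so $B_L$ is empty.

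Let $Y_j$ list the symbols on all edges entering $B_j$, with $Y_L$ empty. Condition on $\beta$ and on all polynomials above level $j$. The polynomials of level $j$ are then independent. For $\nu\in B_j$, the distribution of $f_\nu$ is determined by its payload, which is part of $Y_j$. A node $\nu\notin B_j$ sends at most $t_j$ symbols into $B_{j-1}$. These are evaluations of $f_\nu$ at distinct points, so its $t_j$ random coefficients make them independent and uniform. Thus the conditional distribution of $Y_{j-1}$ is a function of $Y_j$ alone. By downward induction, the distribution of $Y_0$ does not depend on $\beta$.
\end{proof}

\paragraph{The game.} The initial claim asserts a value for the payload of one fixed node of level $L$. Every later claim asserts a value for the symbol on an edge, and its position is that edge. Claims about shares are final. Every other claim specifies some bits of the payload of a node $\nu$ at a level $j\ge1$. A message is then a polynomial $F$ over $\F^{(j)}$ of degree less than $4t_j$. It is admissible if its corresponding payload bits agree with the claim. A challenge $z\in\F^{(j)}$ produces the claim that the outgoing edge of $\nu$ labelled $z$ carries $F(z)$. These rules do not depend on $\beta$ or on the random coefficients.

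The polynomial $f_\nu$ is admissible exactly when the claim is true. Any other polynomial agrees with it on less than a $4t_j/(16b_j^2)=4/b_j$ fraction of the challenges. So for every outcome of the sharing, the game has answer $\beta$ and gap
\begin{equation}\label{eq:gap}
g=\prod_{j=1}^L(1-4/b_j)\ge2^{-8\sum_j1/b_j},
\end{equation}
where we used $1-x\ge4^{-x}$ for $0\le x\le1/2$. The number of bits in a message at level $j$ is
\begin{equation}\label{eq:message}
64b_j(4+2\log b_j)\le214\,b_j\log b_j.
\end{equation}

\subsection{Counting the States}

\begin{prop}\label{prop:schedule}
Let $\bmax\ge8$ be a power of two. In each of the following cases, some schedule gives an unrolled game with $O(N)$ states, where the implied constant is absolute.
\begin{enumerate}
\item With two actions, $H\le214\,\bmax\log N$ and $g\ge\bmax^{-8000}N^{-3/\bmax}$.
\item If $\log A\ge214\,\bmax\log\bmax$, then $H\le\frac13\log N$ and $g\ge\frac14N^{-8/(\bmax\log\bmax)}$.
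\end{enumerate}
\end{prop}
\begin{proof}
For the first case, use each value $b=8,16,\dots,\bmax/2$ for $1000b$ consecutive levels, and use $\bmax$ from then on. Then $\sum_j1/b_j\le1000\log\bmax+L/\bmax$, so~\eqref{eq:gap} gives the bound on $g$. The bound on $H$ follows from~\eqref{eq:message} and $\sum_j\log b_j\le\log N$.

There are $2^{17}n_0$ final claims. For $1\le j<L$, the number of claims about payloads at level $j$ is $n_jt_{j+1}|\F^{(j+1)}|\le2^{11}n_jb_j^3$. The same bound holds for the two claims at level $L$. By~\eqref{eq:size} and~\eqref{eq:message}, level $j$ contributes at most $n_jb_j^{215b_j}$ states to each copy. The levels with $b_j=8$ contribute $O(n_0)$ in total. If $b_j=b\ge16$, then $500b$ earlier levels used the value $b/2\ge b^{3/4}$, so $b_1\cdots b_j\ge b^{375b}$. Hence
\[
n_jb^{215b}\le n_j(b_1\cdots b_j)^{2/3}=n_0(b_1\cdots b_j)^{-1/3}\le n_02^{-j}.
\]
Summing over $j$ gives $O(N)$ states.

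For the second case, take $b_j:=\min\{2^{j+2},\bmax\}$ and send each message as one action, so that $H=L$. At most $\log N/\log\bmax$ levels use $\bmax$, and the other levels contribute at most $1/4$ to $\sum_j1/b_j$. This gives the bound on $g$. There are $256n_jb_j^4$ claims about edges leaving level $j$. For $j\ge4$ we have $b_j^4\le64\,b_jb_{j-1}b_{j-2}b_{j-3}$, and so $n_jb_j^4\le64\,n_{j-4}$. For $j<4$ we have $b_j\le32$. The total is again $O(N)$.
\end{proof}

\subsection{From Shares to Transition Probabilities}

Encode the shares by one bit per final claim, equal to $1$ exactly when the claim is true. Let $\Secret$ be the partial Boolean function that maps such an encoding to $\beta$. It is well defined, because $s_\beta$ is the only root from which true final claims can be reached with certainty. By Lemma~\ref{lem:private}, every polynomial of degree at most $n_0/500$ in these bits has the same expectation for both values of $\beta$. Fact~\ref{fact:poly} gives $Q(\Secret)>n_0/1000$.

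\begin{prop}\label{prop:compose}
Suppose the unrolled game, together with a sink and one more state, has at most $S$ states and $A$ actions. Then each single-state task requires
\begin{enumerate}
\item $\Omega(\gamma^Hg\cdot N\sqrt A\,\Gamma^{1.5}/\eps)$ queries if $\eps\le\gamma^Hg\Gamma/50$; and
\item $\Omega\bigl(N\sqrt{Ag\Gamma/(H+1)}\bigr)$ queries if $\Gamma\ge4(H+1)/g$ and $\eps\le\Gamma/4$.
\end{enumerate}
\end{prop}
\begin{proof}
Let $K$ be a power of two. An input to $\Secret\circ\Or_A\circ\Count_{K,k}$ consists of a string $x_{s,a}\in\{0,1\}^K$ for each final claim $s$ and action $a$. If $s$ is true, some $x_{s,a}$ has weight $k$. If $s$ is false, all have weight $k+1$. By Fact~\ref{fact:compose}, finding $\beta$ takes
\begin{equation}\label{eq:composed}
\Omega\bigl(N\sqrt A\sqrt{(k+1)K}\bigr)
\end{equation}
queries to these strings.

In both copies of the game, let action $a$ at final claim $s$ enter the sink with probability $|x_{s,a}|/K$. The simulator does this by reading the bit of $x_{s,a}$ indexed by its seed. All other transitions and all rewards are independent of the input. A simulator query therefore costs $O(1)$ queries to the strings. So~\eqref{eq:composed} is a lower bound for the task whenever Lemma~\ref{lem:compare} applies.

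For the first bound, let $K$ be the largest power of two that is at most $\gamma^Hg\Gamma^2/(25\eps)$. Then $K\ge\gamma^Hg\Gamma^2/(50\eps)\ge\Gamma$. Put $k:=\lfloor K/\Gamma\rfloor$, so that $1/\Gamma\le(k+1)/K\le2/\Gamma$. Let each final claim pay reward one and stay in place unless it enters the sink. All other rewards are zero. The optimal values of true and false final claims differ by
\[
\frac1{1/\Gamma+\gamma k/K}-\frac1{1/\Gamma+\gamma(k+1)/K}\ge\frac{\gamma/K}{(3/\Gamma)^2}\ge\frac{\Gamma^2}{10K}.
\]
By Lemma~\ref{lem:pass}, the correct root leads by at least $\gamma^Hg\Gamma^2/(10K)\ge2.5\eps$. So Lemma~\ref{lem:compare} applies. Since $\sqrt{(k+1)K}\ge K/\sqrt\Gamma$, the first bound follows from~\eqref{eq:composed}.

For the second bound, put $k:=0$ and let $K$ be the largest power of two that is at most $g\Gamma/(4(H+1))$. Give all states of the game reward one, and let a final claim return to its root unless it enters the sink. Lemma~\ref{lem:loop} with $\kappa=1/K$ shows that the correct root leads by at least $3\Gamma/4$. So Lemma~\ref{lem:compare} applies again, and~\eqref{eq:composed} is the second bound.
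\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:query}]
Take $N:=\lfloor cS\rfloor$, with the absolute constant $c$ small enough that the games of Proposition~\ref{prop:schedule} fit.

For the first item, let $\bmax$ be the least power of two that is at least $\log S$, and use the first case of Proposition~\ref{prop:schedule}. Then $H=O(\log^2S)$ and $g\ge(\log S)^{-O(1)}$. For large enough $C$ we have $\Gamma\ge4(H+1)/g$, and hence $\gamma^H\ge1/2$. The second bound of Proposition~\ref{prop:compose} is always $\Omega(S\sqrt A)$. If $\eps\le g\Gamma/100$, the first bound is $\Omega(gS\sqrt A\,\Gamma^{1.5}/\eps)$. Otherwise $\sqrt\Gamma\ge g\Gamma^{1.5}/(100\eps)$, and the second bound is
\[
\Omega\bigl(g^{1.5}(H+1)^{-1/2}\,S\sqrt A\,\Gamma^{1.5}/\eps\bigr).
\]
In both cases the loss is polylogarithmic in $S$.

For the second item, let $\bmax$ be the largest power of two with $214\,\bmax\log\bmax\le\tau\log S$. For $S$ large in terms of $\tau$, we have $\bmax\ge8$ and $\bmax\log\bmax=\Omega(\tau\log S)$. The second case of Proposition~\ref{prop:schedule} gives $g\ge2^{-O(1/\tau)}$ and $H\le\Gamma/3$, so $\gamma^H\ge2/3$. Apply the first bound of Proposition~\ref{prop:compose}.

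For the third item, let $\bmax$ be the least power of two that is at least $\max\{8,\min\{\sqrt\Gamma,\log S\}\}$, and use the first case of Proposition~\ref{prop:schedule}. Then $g\ge(\log S)^{-O(1)}S^{-3/\sqrt\Gamma}$. Since $\bmax\le3\sqrt\Gamma$, we also have $\gamma^H\ge4^{-H/\Gamma}\ge S^{-O(1/\sqrt\Gamma)}$. So $\gamma^Hg\ge50\mu$ for large enough $C$, and the first bound of Proposition~\ref{prop:compose} applies.
\end{proof}

Because the privacy in Lemma~\ref{lem:private} is perfect, the linear dependence on $S$ also survives stronger oracles and weaker forms of output.

\begin{thm}[No advantage below linear cost]\label{thm:perfect}
There are constants $c,C>0$ such that the following hold for $A=2$, all sufficiently large $S$, and $\Gamma\ge\log^CS$, even if a query returns the exact distribution $p(\cdot|s,a)$.
\begin{enumerate}
\item There are two distributions over MDPs with the same rewards, one with $v^*[s_0]=\Gamma$ and one with $v^*[s_0]\le\Gamma/4$, on which every quantum algorithm making at most $cS$ queries has the same average output state.
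\item Preparing the unit vector proportional to $\sum_sv^*[s]\,|s\rangle$ to within trace distance $1/3$ requires more than $cS$ queries.
\end{enumerate}
\end{thm}
\begin{proof}
Use the game from the first item of Theorem~\ref{thm:query}, with $N=\Theta(S)$ small enough that it occupies at most $S/100$ states. Complete it as in Lemma~\ref{lem:loop}, with both actions returning to the root at true final claims and entering the sink at false ones. Let $s_0$ be the root that claims $\beta=0$. Random sharings of $0$ and of $1$ give the two distributions. Each row of the transition matrix depends on at most one input bit of $\Secret$, so the first item follows from Fact~\ref{fact:poly} and Lemma~\ref{lem:private}.

For the second item, add two groups of $\lceil0.49S\rceil$ states, and fill the remainder with sinks. The states of group $\beta'$ move to $s_{\beta'}$ with reward zero. Those of the correct group have value $\gamma\Gamma$, and those of the other group have value at most $\gamma\Gamma/4$. At most $0.02S$ states lie outside the groups. Measuring the target state therefore yields the correct group with probability at least
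\[
\left(1+\frac1{16}+\frac{0.02}{0.49\gamma^2}\right)^{-1}>0.89.
\]
A state within trace distance $1/3$ would give $\beta$ with probability greater than $1/2$, for both values of $\beta$. This contradicts the equality of the average output states.
\end{proof}

\section{Conclusion}

Restricting attention to one state does not remove the factor of $S$ from quantum reinforcement learning. Unless exact counting has a faster quantum algorithm, reading the simulator's source code does not remove it either. A polynomial speedup in the number of states must then use some structure beyond a short program, few actions, and a horizon of $S^{o(1)}$. We leave three questions.

\begin{enumerate}
\item Can the dependence on $A$ and $\Gamma$ in Theorem~\ref{thm:query} be established in the source code model? Its square-root factors come from unstructured search, and we do not know how to derive them from a counting hypothesis.
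\item Does Theorem~\ref{thm:states} extend to circuits of polynomial depth? Our verifier would need a much smaller error per round while still using only $n+o(n)$ bits.
\item For a fixed large horizon and very small $\eps$, what is the exponent of $S$ in the single-state query complexity? Theorem~\ref{thm:query} places it between $1-O(1/\sqrt\Gamma)$ and $1$.
\end{enumerate}

\end{document}
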